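# Stable Phasing of Extended Aperiodic Real Objects with One Random Phase-and-Amplitude Mask at Every Oversampling Ratio above One

Claude

*Autonomous unpublished manuscript*

A single coded diffraction pattern, sampled on a regular grid with one sample per pixel, is shown to determine a real object stably once a fixed positive fraction of the pixels vanish. The fraction may be arbitrarily small and the support need not be known. The object is assumed to be bounded, to have energy proportional to the number of pixels, and not to concentrate on a shifted sublattice. The mask has independent uniform phases and independent, continuously distributed amplitudes, which may fluctuate very little. With probability tending to one, any prescribed mean-square accuracy is attained under a noise level independent of the number of pixels. The reconstruction uses exhaustive search. For objects of bounded contrast, the same accuracy holds at every approximate fixed point of the Difference Map with a tight support or sparsity constraint. For real objects filling a rectangle, one row and one column of zero padding give exact uniqueness almost surely, while without padding uniqueness almost surely fails.

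OCIS codes: (100.5070) Phase retrieval; (170.1630) Coded aperture imaging.

## 1. Introduction

Diffractive imaging compensates for the missing Fourier phases by recording more intensities than the object has unknown pixels. The quotient of these two numbers is the oversampling ratio $\sigma$. How small it can be is a basic question of the subject.

Classical uniqueness theory first recovers the autocorrelation and then factors its $z$-transform [5]. For a rectangular object in $d$ dimensions this takes $\sigma\approx2^d$. By counting equations, Miao, Sayre and Chapman proposed the criterion $\sigma>2$ [6]. Knowing that the object is real does not improve this count, because the pattern of a real object is centrosymmetric and half of the samples are redundant. The same barrier arises for sparse periodic objects in crystallography [7].

A random mask destroys this symmetry. Fannjiang showed that one mask and a sector condition, such as positivity, remove the ambiguities at $\sigma\approx2^d$ [2], and applied this to the fixed points of the Difference Map (DM) [1]. Local convergence at the same sampling rate was obtained in [4]. The experiments of Fannjiang and Liao went much further, recovering nonnegative images from about one sample per pixel [3]. Recent experiments with image priors also succeed with a single mask [12].

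For $\sigma$ near one the autocorrelation is heavily aliased and there is no polynomial to factor. The guarantees for random masks on an unpadded grid use a number of masks that grows with the object size [8, 9], now reduced to logarithmic order [10] (see [11] for noisy data). The counting limit is known to be attainable for random signals and dense Gaussian measurement matrices [13], which contain far more randomness than a mask. To our knowledge it has not been reached for a single coded pattern.

We prove that one mask suffices for stable recovery of real objects at every fixed $\sigma>1$, in every dimension including $d=1$. Here $\sigma$ is the number of samples divided by the number of nonzero pixels. The object must be bounded, extended and aperiodic, and the mask amplitudes must be slightly random, as specified in Section 2. Up to an arbitrarily small excess, one intensity per nonzero pixel is therefore enough. The result concerns the information in the data; we do not give an efficient algorithm.

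The proof has two parts. First, an approximate second solution must have nearly the same tangent space in the data domain as the object. This is a quantitative form, in the spirit of [16], of an argument used by Connelly in rigidity theory [15]. Second, the tangent space determines the diffracted field up to a real factor. For this we combine a resolvent calculation with an analytic version of Rado's transversal argument [17]. The use of matrix concentration to control all diagonal multipliers at once follows an idea in [18].

## 2. Mask-aided phase retrieval at the counting limit

Fix $d\ge1$ and $0<\kappa\le1/2$. Objects are arrays on $\mathcal N=\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_d}$, which has $m$ pixels. The pattern is sampled on the dual grid $\mathcal L$ of the $m$ frequencies $(k_1/M_1,\dots,k_d/M_d)$. The unitary Fourier transform is
$$\Phi f=\sum_{j\in\mathcal N}f_j\phi_j,\qquad \phi_j(\omega)=m^{-1/2}e^{-2\pi i j\cdot\omega}.$$
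We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|=m^{-1/2}\|\cdot\|_2$ for the root-mean-square norm. We set $d_\pm(f,g)=\min\{\|f-g\|,\|f+g\|\}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$.

**Mask condition.** The known mask is $\mu_j=r_j\nu_j$ with $\nu_j=e^{i\theta_j}$. All $r_j$ and $\theta_j$ are independent, the $\theta_j$ are uniform, and each $r_j$ has a density on $[\kappa,1]$ bounded by $1/\kappa$. For example, amplitudes uniform on $[0.99,1]$ are allowed when $\kappa\le0.01$.

**Object condition.** The class $\mathcal F_\kappa$ consists of the real arrays $f$ with $|f_j|\le1$ and $\|f\|\ge\kappa$ that have at least $\kappa m$ zero pixels and satisfy
$$\Big|\sum_jf_j^2e^{-2\pi ij\cdot\omega}\Big|\le(1-\kappa)\sum_jf_j^2,\qquad\omega\in\mathcal L\setminus\{0\}.\tag{1}$$
The zeros may come from padding or from the object itself, and their positions are not given.

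Below, $o(1)$ refers to $m\to\infty$ with $d$, $\kappa$ and the other named constants fixed. It is uniform in the grid shape, the object, the mask distribution and all subsets of pixels involved. "With high probability" means with probability $1-o(1)$.

**Theorem 1.** For every $\varepsilon>0$ there are $\eta=\eta(d,\kappa,\varepsilon)>0$ and a reconstruction rule $\hat f(\mu,b)$ with the following property. For each $f\in\mathcal F_\kappa$, with high probability, all data $b$ with $\|b-|\Phi\mu f|\|\le\eta$ give
$$d_\pm(\hat f(\mu,b),f)\le\varepsilon.$$

This follows from a statement about all approximate solutions. Let $S_t$ be the number of pixels with $|f_j|\ge t$.

**Theorem 2.** For every $\varepsilon>0$ there is $\xi=\xi(d,\kappa,\varepsilon)>0$, and for every $0<t\le\kappa/2$ there is $\delta=\delta(d,\kappa,\varepsilon,t)>0$, with the following property. For each $f\in\mathcal F_\kappa$, with high probability, every real $g$ with at most $S_t+\xi m$ nonzero pixels and
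$$\big\||\Phi\mu g|-|\Phi\mu f|\big\|\le\delta$$
satisfies $d_\pm(g,f)\le\varepsilon$.

For a known rectangular support we also have an exact statement.

**Theorem 3.** Let $d=2$, $N_1,N_2\ge4$, and let $f$ be real with support exactly $\mathcal S=\{0\le j_1<N_1,\ 0\le j_2<N_2\}$. Assume the mask condition.

(i) If $M_1>N_1$ and $M_2>N_2$, then almost surely $\pm f$ are the only real arrays supported in $\mathcal S$ with the pattern $|\Phi\mu f|$.

(ii) If $M_1=N_1$ and $M_2=N_2$, then almost surely some real $g\ne\pm f$ has this pattern.

**Remark 1.** Condition (1) excludes objects that fill a shifted sublattice, which are in effect unpadded objects on a coarser grid. After decreasing $\kappa$, it holds automatically if all $M_i$ are large primes. It also holds if $|f|$ is bounded below on a large box whose sides are fixed fractions of the $M_i$.

**Remark 2.** Since $\mu f=\nu(rf)$, the results also apply to a pure phase mask $\nu$ and the randomly perturbed object $rf$. We do not prove them for a pure phase mask and every fixed object.

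**Remark 3.** Without a mask, the pattern of a real object contains at most $m/2+2^{d-1}$ independent numbers. A generic real object with more nonzero pixels than this lies on a continuum of solutions. The range $1<\sigma<2$ is thus a gain due to the mask.

## 3. Difference map

Let $b\ge0$ be the data. Let $P_m$ be the usual magnitude replacement, so that $|\Phi\mu P_mz|=b$ for all $z$, and let $P_o$ be a projection onto an object constraint set $\mathcal O$. Elser's Difference Map [14], in the parametrization of [1], is $I+\beta\Delta$, where $\beta\neq0$ and
$$\Delta z=g(z)-P_m\big((1+\alpha_1)z-\alpha_1P_oz\big),\qquad g(z)=P_o\big((1+\alpha_2)P_mz-\alpha_2z\big).$$
The quantity to be identified is the object estimate $g(z)$, rather than the iterate $z$.

**Corollary 1.** Let $f\in\mathcal F_\kappa$ be nonnegative, with $S$ nonzero pixels, each at least $t\in(0,\kappa/2]$. Let $\mathcal O$ consist either of the nonnegative arrays on the support of $f$, or of all nonnegative arrays with at most $S$ nonzero pixels. With high probability, for all $\alpha_1,\alpha_2,b$ and $z$,
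$$\|\Delta z\|+\big\|b-|\Phi\mu f|\big\|\le\delta\quad\Longrightarrow\quad\|g(z)-f\|\le\varepsilon,$$
where $\delta$ is as in Theorem 2.

**Proof.** Since $|\mu_j|\le1$, we have $\||\Phi\mu g(z)|-b\|\le\|\Delta z\|$. Theorem 2 therefore applies to $g(z)$. Nonnegativity gives $\|g(z)-f\|\le\|g(z)+f\|$, which fixes the sign. $\square$

Likewise, in the setting of Theorem 3(i) with $f\ge0$, exact data and the first choice of $\mathcal O$, almost surely every fixed point has $g(z)=f$.

## 4. The linearized measurement

In this section only the phases are random. Fix $x\in\mathcal F_\kappa$ and any set $\mathcal S\subset\mathcal N$ of size $S$ with $\kappa m\le S\le(1-\kappa)m$. Put
$$F=\Phi\nu x,\qquad U=\frac{F}{\sqrt{1+|F|^2}}.$$
For $H\in\mathbb C^{\mathcal L}$ define the real vectors
$$c_j(H)=\operatorname{Re}(\bar H\nu_j\phi_j),\qquad c_j=c_j(U),\qquad c_j'=c_j(iU),$$
so that $c_j+ic_j'=\nu_j\bar U\phi_j$. Up to scaling, $c_j$ and $c_j'$ describe the response of the pattern to the amplitude and the phase of pixel $j$.

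Let $J_H$ be the matrix with columns $c_j(H)$, $j\in\mathcal S$, and let $J=J_U$. Then
$$\|J_H\|_{\rm op}\le\|H\|_\infty,\qquad\|c_j(H)\|_2\le\|H\|,\tag{2}$$
and the same bounds hold for any other set of columns. For fixed $0<\tau\le1$ set
$$R=(I+\tau^{-2}JJ^T)^{-1},\qquad\gamma_k=\mathbb E\,c_k'^{\,T}Rc_k'.$$
The matrix $R$ is a regularized projection onto the orthogonal complement of the range of $J$. With $C=C(H)=\tau^{-2}J^TRJ_H$ we have the exact decomposition
$$c_j(H)=\sum_{k\in\mathcal S}C_{kj}c_k+Rc_j(H).\tag{3}$$

We use two standard inequalities for independent uniform phases. For smooth $X$ and $p\ge2$,
$$\|X-\mathbb EX\|_{L^p}\le C_p\big\|\,\|\nabla_\theta X\|_2\big\|_{L^p},\tag{4}$$
with $C_p$ independent of $m$. This follows from the Gaussian inequality [19] by a Lipschitz change of variables. For fixed $n\times n$ matrices $A_k$, the matrix Khintchine inequality [20] gives
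$$\mathbb E\Big\|\sum_k\nu_k^2A_k\Big\|_{\rm op}\le C_0\Big(\log(2n)\sum_k\|A_k\|_{\rm op}^2\Big)^{1/2}.\tag{5}$$

### A. Delocalization

Write $X\prec a$ if $\|X\|_{L^p}=O(m^sa)$ for all $p<\infty$ and $s>0$. This relation is preserved under maxima over polynomially many terms.

Fix $A\subset\mathcal N$ and regard $U$ as a diagonal matrix. A *word* is a product of a fixed number of the matrices
$$U,\qquad\Pi_A=\sum_{j\in A}\phi_j\phi_j^*,\qquad Z_A=\sum_{j\in A}\nu_j^2\phi_j\phi_j^T$$
and their complex conjugates. Give these three matrices the charges $1,0,2$ and their conjugates the opposite charges. The charge of a word is the sum over its factors. Words have norm at most one, and their adjoints are words. The matrix
$$\sum_{j\in A}c_jc_j^T=\tfrac14\big(\bar U\Pi_AU+\bar UZ_A\bar U\big)+\text{complex conjugate}\tag{6}$$
is a combination of words of charge zero. Let $e_\omega$ denote the coordinate vectors of $\mathbb C^{\mathcal L}$, and note that $\bar\phi_j=\phi_{-j}$.

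**Lemma 1.** Assume only that $|x_j|\le1$, and let $W$ be a word. Then $\mathbb EW$ is diagonal in the basis $\{\phi_j\}$ and vanishes if the charge is nonzero. For $u\in\{\phi_j\}$ and $v\in\{\phi_j\}\cup\{e_\omega\}$,
$$u^*(W-\mathbb EW)v\prec m^{-1/2},$$
unless $u,v\in\{\phi_k,\bar\phi_k\}$ for some $k\in A$.

**Proof.** Multiplying $\nu$ by a character of $\mathcal N$ preserves its law and conjugates $W$ by a translation of $\mathcal L$. Hence $\mathbb EW$ commutes with translations and is diagonal. Multiplying $\nu$ by $e^{i\alpha}$ multiplies a word of charge $q$ by $e^{iq\alpha}$, which proves the second claim.

For the fluctuations we use (4) and induction on the length of $W$. The empty word is trivial.

Differentiating a factor $Z_A$ in $W=W'Z_AW''$ with respect to $\theta_k$, $k\in A$, gives
$$2i\nu_k^2\,(u^*W'\phi_k)(\phi_k^TW''v).$$
For each $k$, one of $u,v$ lies outside $\{\phi_k,\bar\phi_k\}$. The corresponding factor is $\prec m^{-1/2}$, by induction and the form of the mean. Each of the two factors has $\ell^2$ norm at most one as a sequence in $k$. So this part of the gradient has norm $\prec m^{-1/2}$.

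Next, $\partial_kF=ix_k\nu_k\phi_k$, and $U$ is a smooth 1-Lipschitz function of $F$. By Parseval's identity, a factor $U$ in $W=W'UW''$ contributes a gradient of norm at most
$$2\Big(\sum_\omega|u^*W'e_\omega|^2|e_\omega^TW''v|^2\Big)^{1/2}\le2\max_\omega|u^*W'e_\omega|\prec m^{-1/2}.$$
Conjugate factors are treated in the same way. $\square$

### B. Circular symmetry

The next lemma is the key estimate. It says that a small remainder in (3) forces $C$ to be nearly diagonal on the rows where $\gamma_k$ is not small, even when $H$ depends on the mask.

**Lemma 2.** Fix $A\subset\mathcal S$. With high probability,
$$\sum_{k\in\mathcal S}\Big(\big|c_k'^{\,T}Rc_k'-\gamma_k\big|+\Big|c_k^TRc_k-\frac{\tau^2\gamma_k}{\tau^2+\gamma_k}\Big|\Big)=o(m),\tag{7}$$
and, simultaneously for all $H$ with $\|H\|_\infty\le1$,
$$\sum_{j\in A}\ \sum_{k\in\mathcal S\setminus\{j\}}(\tau^2+\gamma_k)^2C_{kj}^2\le\sum_{j\in A}\|Rc_j(H)\|_2^2+o(m).\tag{8}$$

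**Proof.** Let $B\subset\mathcal S$ have $\lceil m^{1/4}\rceil$ elements, and put $B^*=B\cup(-B)$. Define $U^\circ$ by setting $x$ to zero on $B^*$. Define $R^\circ$ from the columns $c_j(U^\circ)$, $j\in\mathcal S\setminus B^*$. Both are independent of the phases in $B^*$. Since $\|U-U^\circ\|_\infty\le2|B|m^{-1/2}$, replacing $U$ by $U^\circ$ changes $J$, $J_{iU}$ and $R$ by $o(1)$ in operator norm. In what follows, random errors are estimated in expectation, uniformly in $B$.

Put $v_k=\nu_k\bar U^\circ\phi_k$ for $k\in B^*$. To any prescribed accuracy in operator norm, $R^\circ$ is a fixed polynomial in the matrix (6) formed from $U^\circ$ and $\mathcal S\setminus B^*$. Apply Lemma 1 to this polynomial. The exceptional case does not occur, because $B^*$ is symmetric. As $|B^*|=O(m^{1/4})$, we obtain in operator norm
$$(v_k^*R^\circ v_l)_{k,l\in B^*}=\operatorname{diag}(2\gamma_k^B)+o(1),\qquad(v_k^TR^\circ v_l)_{k,l\in B^*}=o(1),$$
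with deterministic $\gamma_k^B\ge0$. The second relation holds because the words involved have charge $-2$. Thus, with respect to $R^\circ$, the vectors $\operatorname{Re}v_k$ and $\operatorname{Im}v_k$ are asymptotically orthogonal, with squared lengths $\gamma_k^B$.

Restore the missing columns $V=(\operatorname{Re}v_k)_{k\in B^*\cap\mathcal S}$. The Woodbury formula reads
$$R=R^\circ-R^\circ V(\tau^2I+V^TR^\circ V)^{-1}V^TR^\circ+o(1).$$
For $k\in B$ it gives, in Euclidean norm,
$$Rc_k=\frac{\tau^2}{\tau^2+\gamma_k^B}R^\circ\operatorname{Re}v_k+o(1),\qquad Rc_k'=R^\circ\operatorname{Im}v_k+o(1).$$
Pairing with $c_k'$ and $c_k$ shows that $\gamma_k^B=\gamma_k+o(1)$ and proves (7). We also obtain
$$z_k:=(1+\gamma_k/\tau^2)Rc_k+iRc_k'=\nu_ky_k+o(1),\qquad y_k=R^\circ\bar U^\circ\phi_k.\tag{9}$$

Now consider the sums of complex squares
$$\Sigma(H)=\sum_{k\in\mathcal S}\sum_{j\in A\setminus\{k\}}\big(z_k^Tc_j(H)\big)^2,\qquad\Sigma_B(H)=\sum_{k\in B}\sum_{j\in A\setminus B}\big(z_k^Tc_j(H)\big)^2.$$
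We claim that
$$\mathbb E\sup_{\|H\|_\infty\le1}|\Sigma_B(H)|=o(|B|).\tag{10}$$
By (2) and (9) we may replace $z_k$ by $\nu_ky_k$. We may then replace $R^\circ$ by a fixed polynomial as above, at the cost of an arbitrarily small multiple of $|B|$. After this replacement, Lemma 1 gives $\|y_k\|_\infty\prec m^{-1/2}$.

Condition on the phases outside $B$ and regard $H$ as a vector in $\mathbb R^{2m}$. The map $H\mapsto(y_k^Tc_j(H))_{j\in A\setminus B}$ is given by a fixed complex matrix $L_k$, and Parseval's identity gives $\|L_k\|_{\rm op}\le2\|y_k\|_\infty$. The sum to be estimated is
$$H^T\Big(\sum_{k\in B}\nu_k^2L_k^TL_k\Big)H,\qquad\|H\|_2^2\le m.$$
By (5), its expected supremum is $O(m^s|B|^{1/2})$ for every $s>0$. This proves (10).

The average of $\Sigma_B(H)$ over all choices of $B$ is exactly
$$\frac{|B|(S-|B|)}{S(S-1)}\,\Sigma(H).$$
Hence $\mathbb E\sup_H|\Sigma(H)|=o(m)$. Finally, $\operatorname{Re}z_k^Tc_j(H)=(\tau^2+\gamma_k)C_{kj}$, while $\operatorname{Im}z_k^Tc_j(H)$ is the $k$th entry of $J_{iU}^TRc_j(H)$. Taking the real part of $\Sigma(H)$ and using (2) gives (8). $\square$

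### C. The tangent space determines the field

To use (8) we must bound most $\gamma_k$ from below, independently of $\tau$. This is where the zero pixels and condition (1) enter. We first show that the $2|A|$ vectors $c_j,c_j'$, $j\in A$, need substantially more than $|A|$ dimensions. Here $\operatorname{dist}$ denotes Euclidean distance.

**Lemma 3.** For every $\varepsilon>0$ there is $\varepsilon'\in(0,1)$ such that, for large $m$ and each fixed $A$ with $\varepsilon m\le|A|\le(1-\kappa)m$, the following event has probability at most $1-\varepsilon'$: some subspace $T\subset\mathbb R^{\mathcal L}$ satisfies
$$\dim T\le|A|+\varepsilon'm,\qquad\sum_{j\in A}\big[\operatorname{dist}(c_j,T)^2+\operatorname{dist}(c_j',T)^2\big]\le\varepsilon'm.\tag{11}$$

**Proof.** Let $u=F/|F|$ and consider the orthogonal projection $P=\bar u\Pi_Au$. Set $q(\omega)=\mathbb E[u^2(\omega)\bar u^2(0)]$. By stationarity,
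$$\mathbb E\|P-\bar P\|_{\rm HS}^2=2\sum_{j\in A,\,k\notin A}\mathbb E|\phi_k^*u^2\bar\phi_j|^2=\frac2m\sum_{j\in A,\,k\notin A}\sum_\omega q(\omega)e^{2\pi i(j+k)\cdot\omega}.\tag{12}$$

Put $\rho(\omega)=\sum_jx_j^2e^{-2\pi ij\cdot\omega}/\sum_jx_j^2$. By the Lindeberg theorem, $(F(\omega),F(0))$ is asymptotically a circular Gaussian pair with correlation $\rho(\omega)$, uniformly in $\omega$. Expanding $z/\bar z$ in complex Hermite polynomials gives
$$q(\omega)=\sum_{n\ge0}a_n\rho(\omega)^{n+2}\bar\rho(\omega)^n+o(1).$$
The $a_n\ge0$ are absolute constants with sum one. Infinitely many are positive, since $z/\bar z$ is not a polynomial. By the Cauchy–Schwarz and Parseval inequalities, the error term contributes $o(m)$ to (12).

Each $\rho^{n+2}\bar\rho^n$ is the Fourier transform of a probability distribution on $\mathcal N$. So each sum $\sum_\omega\rho^{n+2}\bar\rho^ne^{2\pi il\cdot\omega}$ is nonnegative. By (1) and $\sum_\omega|\rho|^2\le\kappa^{-2}$, it is also at least $1-\kappa^{-2}(1-\kappa)^{2n}$. Fix $n$ with $a_n>0$ for which this bound exceeds $1/2$. Then
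$$\mathbb E\|P-\bar P\|_{\rm HS}^2\ge a_n\varepsilon\kappa m-o(m).\tag{13}$$

Suppose now that (11) holds. For $0<s<1/2$ let $N_s$ count the frequencies with $|U|<s$. The central limit theorem gives $\mathbb EN_s\le(O(s^2)+o(1))m$. Let $D$ be the diagonal matrix equal to $1/|U|$ where $|U|\ge s$ and to zero elsewhere. Let $P'$ be the real orthogonal projection onto $DT$. Since $c_j+ic_j'=\nu_j\bar U\phi_j$,
$$\operatorname{tr}P(I-P')\le2\varepsilon's^{-2}m+2N_s.$$
Consequently
$$\|P-P'\|_{\rm HS}^2=\operatorname{tr}P'-|A|+2\operatorname{tr}P(I-P')\le5\varepsilon's^{-2}m+4N_s.$$
Because $P'$ is real, $\|P-\bar P\|_{\rm HS}^2$ is at most four times this bound. It never exceeds $2m$. If (11) had probability greater than $1-\varepsilon'$, we would therefore get
$$\mathbb E\|P-\bar P\|_{\rm HS}^2\le\big(22\varepsilon's^{-2}+O(s^2)+o(1)\big)m.$$
Choosing first $s$ and then $\varepsilon'$ small contradicts (13). $\square$

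**Proposition 1.** For every $\varepsilon>0$ there are $\gamma(\varepsilon),\zeta(\varepsilon)\in(0,1)$, independent of $\tau$, such that the following hold for each fixed $\tau$.

(a) For large $m$, at most $\varepsilon m$ indices $k\in\mathcal S$ have $\gamma_k<\gamma(\varepsilon)$.

(b) With high probability, every $H$ with $\|H\|_\infty\le1$ and $\|RJ_H\|_{\rm HS}^2\le\zeta(\varepsilon)m$ satisfies $\|H-sU\|\le\varepsilon$ for some real $s$.

**Proof.** (a) Take $\varepsilon'$ from Lemma 3. Define
$$\ell_0=\sqrt{\varepsilon'}/3,\qquad \ell_{i+1}=\ell_i^4,\qquad A_i=\{k\in\mathcal S:\gamma_k<\ell_i\}.$$
These sets are deterministic and nested. Hence $|A_i\setminus A_{i+1}|\le\varepsilon'm$ for some $i\le1/\varepsilon'$.

Apply (8) with $A=A_{i+1}$ and the field $H$ for which $c_j(H)=c_j'$. By (7), its right side is at most $\ell_i^4m+o(m)$. Thus
$$\sum_{j\in A}\sum_{k\in\mathcal S\setminus A_i}C_{kj}^2\le\ell_i^2m+o(m).$$
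Let $T=\operatorname{span}\{c_k:k\in A_i\}$. It contains $c_j$ for $j\in A$, and (2) and (3) give
$$\sum_{j\in A}\operatorname{dist}(c_j',T)^2\le(\ell_i+\ell_i^2)^2m+o(m)\le\varepsilon'm.$$
So (11) holds with high probability, and Lemma 3 forces $|A|<\varepsilon m$. We may take $\gamma(\varepsilon)=\ell_{\lfloor1/\varepsilon'\rfloor+1}$.

(b) Let $\varepsilon_0>0$ be small, $\gamma=\gamma(\varepsilon_0)$ and $\zeta=\varepsilon_0\gamma^2/4$. Let $Q$ project onto the orthogonal complement of the columns $c_k$ with $\gamma_k<\gamma$. Equations (3) and (8), with $A=\mathcal S$, give
$$\sum_{j\in\mathcal S}\|Q(c_j(H)-C_{jj}c_j)\|_2^2\le(1+\gamma^{-1})^2\zeta m+o(m)\le2\varepsilon_0m.\tag{14}$$
By (a), $I-Q$ has rank at most $\varepsilon_0m$, so
$$\sum_{j\in\mathcal S}\big(\|(I-Q)c_j(H)\|_2^2+\|(I-Q)c_j\|_2^2\big)\le2\varepsilon_0m.\tag{15}$$
For real $s$ we have the identity
$$2\|c_j(H)-sc_j\|_2^2=\|H-sU\|^2+\operatorname{Re}\Big[\nu_j^2\sum_\omega(\bar H-s\bar U)^2\phi_j^2\Big].\tag{16}$$
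The last sum is a quadratic polynomial in $s$. Its coefficients are Fourier coefficients, at $2j$, of functions bounded by two. The map $j\mapsto2j$ is at most $2^d$-to-one, so their squared moduli sum over $j$ to $O(1)$.

Since $S\ge\kappa m$, there is an index $j$ for which these squared moduli and the summands in (14) and (15) are all $O(\varepsilon_0)$. With high probability $\|U\|$ is bounded below in terms of $\kappa$, by the central limit theorem and (4). By (15) and (16), so is $\|Qc_j\|_2$. Then (14) shows that $s=C_{jj}$ is $O(1)$, and (14)–(16) give $\|H-sU\|^2=O(\sqrt{\varepsilon_0})$. The constants depend only on $d$ and $\kappa$, so a small $\varepsilon_0$ completes the proof. $\square$

## 5. Stability

Let $\operatorname{rank}_\tau$ denote the number of singular values greater than $\tau$. The following quantitative form of Sard's theorem connects the nonlinear problem to Proposition 1.

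**Lemma 4.** For $\xi,\tau\in(0,1]$ and $\Lambda\ge1$ there is $\delta\in(0,1]$, independent of $m$, with the following property. Let $E$ be a real affine subspace and $E'$ a real linear subspace of $\mathbb C^{\mathcal L}$, of dimensions $n$ and $n'$. Let $F\in E$ be random, with $\|F\|\le1$ and with density at most $\Lambda^m$ relative to Euclidean volume. With probability at least $1-4^{-m}$, every $G\in E'$ with $\||G|-|F|\|\le\delta$ satisfies
$$\operatorname{rank}_\tau\mathcal J\le n'+\xi m,$$
where $\mathcal J(X,Y)=\operatorname{Re}(\bar FX-\bar GY)$ for $(X,Y)\in(E-E)\times E'$.

**Proof.** Call $(F,G)\in E\times E'$ *bad* if $\|F\|\le1$, $\||G|-|F|\|\le\delta$ and the rank bound fails. We may assume $n>\xi m$, since otherwise there are no bad pairs. At a bad pair, the mean of $\big||F|^2-|G|^2\big|$ over $\mathcal L$ is at most $3\delta$. All balls below are taken in the root-mean-square norm.

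Choose $\vartheta\in(0,1)$ with $162\,\vartheta^{\xi/2}\le1/2$, and set $\rho_0=\vartheta\xi\tau/32$. Suppose $\sqrt\delta\le\rho\le\rho_0$. Fix a bad pair, and let $w=(X,Y)$, with $\|w\|\le\rho$, be its difference from another bad pair. The increment of $|F|^2-|G|^2$ is $2\mathcal Jw+|X|^2-|Y|^2$, so the mean of $|\mathcal Jw|$ is at most $4\rho^2$. Therefore $|\mathcal Jw|\le8\rho^2/\xi$ outside a set of at most $\xi m/2$ frequencies.

After these rows are deleted, $\mathcal J$ still has more than $n'+\xi m/2$ singular values above $\tau$. Hence $w$ lies within
$$8\rho^2/(\xi\tau)\le\vartheta\rho/4$$
of a subspace of dimension at most $n-\xi m/2$. This subspace depends only on the fixed pair and the deleted rows, for which there are at most $2^m$ choices. The bad pairs in the $\rho$-ball can thus be covered by
$$2^m(9/\vartheta)^{n-\xi m/2}$$
balls of radius $\vartheta\rho/2$, and hence by as many balls of radius $\vartheta\rho$ centered at bad pairs.

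Initially, all bad pairs are covered by $C_1^m$ balls of radius $\rho_0$ centered at bad pairs, with $C_1$ depending only on $\rho_0$. Refine this cover $i$ times, taking $\delta=(\vartheta^i\rho_0)^2$. A Euclidean ball of radius $\sqrt m$ has volume at most $e^{\pi m}$ in any dimension. So $F$ falls in a given ball of root-mean-square radius $\rho$ with probability at most $(e^\pi\Lambda)^m\rho^n$. As $n\le2m$, the probability that $F$ belongs to a bad pair is at most
$$(C_1e^\pi\Lambda)^m(162\,\vartheta^{\xi/2})^{im}.$$
This is below $4^{-m}$ for a suitable $i$ independent of $m$. $\square$

**Proof of Theorem 2.** Let $\mathcal S=\{j:|f_j|\ge t\}$ and $S=S_t$. Then $3\kappa^2m/4\le S\le(1-\kappa)m$. For every choice of amplitudes, $x=rf$ belongs to $\mathcal F_{\kappa^3}$. To check (1), write it as
$$\sum_jf_j^2\big(1-\cos(2\pi j\cdot\omega-\alpha)\big)\ge\kappa\sum_jf_j^2\quad\text{for all }\alpha.$$
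Thus Section 4 applies conditionally on $r$, with $\kappa^3$ in place of $\kappa$ and $F=\Phi\mu f$.

*Choice of constants.* Choose $K$ large and then $\varepsilon_1$ small, so that
$$(5+8K)\varepsilon_1+8/K\le\kappa\varepsilon.$$
Put $\zeta=\zeta(\varepsilon_1)$ and $\gamma=\gamma(\zeta/3)$. Choose $\xi$ with $16\xi+17\xi/\gamma\le2\zeta/3$, and set
$$\tau^2=\xi\gamma(\xi/3)/3,\qquad \tau_1=\tau\sqrt\xi.$$
None of these constants depends on $t$. By (7) and Proposition 1(a), with high probability,
$$\operatorname{tr}(I-R)=\sum_{k\in\mathcal S}\frac{\gamma_k}{\tau^2+\gamma_k}+o(m)\ge S-\xi m.\tag{17}$$

*The rank bound.* Fix a possible support $\mathcal S'$ of $g$, with $|\mathcal S'|\le S+\xi m$. Condition on the amplitudes outside $\mathcal S$ and on the phases outside $\mathcal S\setminus\mathcal S'$. Then $G=\Phi\mu g$ lies in the fixed real space spanned by $\nu_j\phi_j$, $j\in\mathcal S'$.

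The field $F$ retains one random real coordinate for each pixel of $\mathcal S\cap\mathcal S'$ and one random complex coordinate for each pixel of $\mathcal S\setminus\mathcal S'$. Its density is at most $(\kappa t)^{-2m}$. Apply Lemma 4 with threshold $\tau_1$, and decrease $\delta$ so that $\delta\le\min(\sqrt\xi,\varepsilon_1)$. A union bound over all $\mathcal S'$ leaves a failure probability of at most $2^{-m}$.

Now let $g$ be any array as in the theorem, with support $\mathcal S'$, and set $H_0=G/\sqrt{1+|F|^2}$. Dividing the rows of $\mathcal J$ by $\sqrt{1+|F|^2}$ does not increase its singular values. So the matrix with columns
$$c_j\ \ (j\in\mathcal S),\qquad c_j'\ \ (j\in\mathcal S\setminus\mathcal S'),\qquad c_j(H_0)\ \ (j\in\mathcal S')\tag{18}$$
has at most $S+2\xi m$ singular values above $\tau_1$.

*Comparison of tangent spaces.* Let $P_0$ project onto the corresponding left singular vectors. Using (17) and $I-R\le\tau^{-2}JJ^T$, we get
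$$\operatorname{tr}RP_0=\operatorname{tr}P_0-\operatorname{tr}(I-R)+\operatorname{tr}\big[(I-R)(I-P_0)\big]\le4\xi m.$$
Obtain $H$ by projecting the entries of $H_0$ onto the closed unit disc. Then $\|H-H_0\|\le\delta$ and $\||H|-|U|\|\le\delta$.

Let $Y$ be the second or the third group of columns in (18), with $H$ in place of $H_0$. By (2),
$$\|R^{1/2}Y\|_{\rm HS}\le\|R^{1/2}P_0\|_{\rm HS}+\|(I-P_0)Y\|_{\rm HS}\le(2\sqrt\xi+\tau_1+\delta)\sqrt m\le4\sqrt{\xi m}.$$
For the second group, (7) turns this into $\sum_{j\in\mathcal S\setminus\mathcal S'}\gamma_j\le17\xi m$. Proposition 1(a) then shows that the supports nearly agree:
$$|\mathcal S\setminus\mathcal S'|\le(\zeta/3+17\xi/\gamma)m.$$
The bound for the third group now gives
$$\|RJ_H\|_{\rm HS}^2\le16\xi m+|\mathcal S\setminus\mathcal S'|\le\zeta m.$$
By Proposition 1(b), $\|H-sU\|\le\varepsilon_1$ for some real $s$. Since $\big|\|H\|-\|U\|\big|\le\delta$, it follows that $\|H_0\mp U\|\le4\varepsilon_1$ for one choice of sign.

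*Return to the object.* Treating the frequencies with $|F|\le2K$ and $|F|>2K$ separately gives
$$\|G\mp F\|\le4(1+2K)\varepsilon_1+4\|(|F|-K)_+\|+\delta.$$
We have $\mathbb E|F(\omega)|^4\le2$, and $\|(|F|-K)_+\|$ is an $m^{-1/2}$-Lipschitz function of the phases. By (4) it is at most $2/K$ with high probability. Hence $\|G\mp F\|\le\kappa\varepsilon$, and $|\mu_j|\ge\kappa$ yields $\|g\mp f\|\le\varepsilon$. $\square$

**Proof of Theorem 1.** Take $\xi$ and $\delta(t)$ from Theorem 2 with accuracy $\varepsilon/3$. Set
$$L=\lceil3/\xi\rceil,\qquad t_1=\kappa/2,\qquad t_{i+1}=\min\{t_i/2,\ \delta(t_i)/3\},\qquad\eta=t_{L+1}.$$
For $i\le L$ let $g_i$ be a sparsest real array with $\||\Phi\mu g_i|-b\|\le2t_{i+1}$. The rule returns any $g_i$ that is within $d_\pm$-distance $2\varepsilon/3$ of more than half of $g_1,\dots,g_L$. If this is impossible it returns zero.

Setting to zero the pixels of $f$ of modulus below $t_{i+1}$ gives an admissible array. So $g_i$ has at most $S_{t_{i+1}}$ nonzero pixels, and its pattern is within $3t_{i+1}\le\delta(t_i)$ of $|\Phi\mu f|$.

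The inequality $S_{t_{i+1}}>S_{t_i}+\xi m$ holds for fewer than $1/\xi\le L/3$ indices. For all other indices, Theorem 2 gives $d_\pm(g_i,f)\le\varepsilon/3$, with high probability and simultaneously for all $b$. Each of these $g_i$ qualifies as output. Any qualifying output is within $2\varepsilon/3$ of one of them, and hence within $\varepsilon$ of $f$. $\square$

## 6. Exact uniqueness

**Proof of Theorem 3.** The array $x=rf$ has a density on $\mathbb R^{\mathcal S}$ and is independent of $\nu$. It therefore suffices to study the map $\mathcal A(x)=|\Phi\nu x|^2$ for almost every $\nu$ and $x$. We may normalize $\nu_0=1$. Let $T(x)$ be the range of the derivative of $\mathcal A$. It is spanned by the vectors $c_j(\Phi\nu x)$, $j\in\mathcal S$.

Let $x^0$ be the unit impulse at the origin. At $x^0$ these vectors are proportional to $\operatorname{Re}(\nu_j\phi_j)$, and they are linearly independent for almost every $\nu$. So the derivative has full column rank at $x^0$, and hence at almost every $x$.

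(ii) Here $\mathcal A$ induces a smooth map from the real projective space of dimension $m-1$ to the hyperplane $\{y:\sum_\omega y(\omega)=1\}$. The domain is a closed manifold and the map is not onto. Its degree modulo two is therefore zero, so every regular value has an even number of preimages [21]. The map is a local diffeomorphism almost everywhere. By Sard's theorem, almost every point is mapped to a regular value and thus shares its image with a second point.

(i) The Zariski closure of the image of $\mathcal A$ is an irreducible variety of dimension $|\mathcal S|$. For almost every $x$, the point $\mathcal A(x)$ is a smooth point of it, with tangent space $T(x)$. As in [15], every solution $y$ of $\mathcal A(y)=\mathcal A(x)$ then lies in the linear space
$$\mathcal K(x)=\{y\in\mathbb R^{\mathcal S}:T(y)\subset T(x)\}.$$
This space contains $x$. On the set where the derivative has full rank, its dimension is upper semicontinuous in the Zariski topology. It is thus enough to show that $\dim\mathcal K(x^0)=1$.

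Let $p$ be $(1,0)$ or $(0,1)$. Because of the padding, $-p\notin\mathcal S$, so $\operatorname{Im}(\nu_p\phi_p)$ is orthogonal to $T(x^0)$. Let $y\in\mathcal K(x^0)$ and pair this vector with $c_{a+p}(\Phi\nu y)$. Whenever $a,a+p,a+2p\in\mathcal S$, we obtain
$$w_p(a)\,y_a+w_p(a+p)\,y_{a+2p}=0,\qquad w_p(j)=\sin(\theta_p+\theta_j-\theta_{j+p}).\tag{19}$$
Here $w_p(0)=0$, and almost surely $w_p(j)\ne0$ for $j\ne0$.

Since $N_1,N_2\ge4$, every pixel is a corner of a square $a+\{0,2\}^2$ inside the rectangle. If $a=0$, then (19) forces $y$ to vanish at the other three corners.

If $a\ne0$, the four sides give four relations with nonzero coefficients. A nonzero solution requires the product of the four coefficient ratios around the square to equal one. The phase $\theta=\theta_{a+(1,2)}$ occurs in only one ratio. With $p=(1,0)$, that ratio is
$$\frac{\sin(\theta_p+\theta_{a+(0,2)}-\theta)}{\sin(\theta_p+\theta-\theta_{a+(2,2)})},$$
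which is almost surely a nonconstant analytic function of $\theta$. So almost surely $y$ vanishes at all four corners.

Thus $\mathcal K(x^0)=\mathbb Rx^0$. For almost every $x$, any solution is then a multiple of $x$, and so equals $\pm x$. $\square$

## 7. Conclusions

For bounded, extended, aperiodic real objects, one mask with random phases and slightly random amplitudes makes phase retrieval stable at every fixed oversampling ratio above one. This is half the ratio below which unmasked measurements must fail. If a fixed fraction of the object's own pixels vanish, no padding and no knowledge of the support are required. This supports, at the level of identifiability and stability, the sampling rates observed in [3]. For nonnegative objects of bounded contrast, with a tight support or sparsity constraint, a small DM residual certifies an accurate image at these rates.

Several questions remain. The noise tolerance is independent of the number of pixels, but our proof gives no useful numerical value for it. The negative result without padding concerns exact uniqueness among real objects, and does not decide whether approximate recovery is possible there. Finally, the results say where the Difference Map can come to rest, not that it does. Whether it, or any efficient method, reaches the counting limit is open.
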